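# Ideal Refinement of Datalog Clauses with Keys and Modes: A Dichotomy for Schemas

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nijssen and Kok proposed an ideal downward refinement operator for Datalog clauses in which primary keys determine every variable that is not under Object Identity. We establish how far this restriction can be lifted. With every schema of types, keys and modes we associate a graph. If each component of the graph is a *hierarchy* or a *ring*, an ideal operator exists for every finite set of constants. Otherwise none exists once every type has sufficiently many constants. The condition can be tested in polynomial time. The languages of Nijssen and Kok have an empty graph. For every fixed schema with an empty graph we give a polynomial-time operator, which also repairs an incompleteness in theirs. The positive result persists under weakly acyclic, constant-free dependencies that create no new values of Object Identity types.

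## 1 INTRODUCTION

Inductive Logic Programming (ILP) algorithms search a language of clauses by repeatedly specializing them. The step is given by a downward refinement operator $\rho$, of which one asks the following [8]:

1. $\rho$ is *locally finite*: $\rho(C)$ is finite and computable;
2. $\rho$ is *proper*: every member of $\rho(C)$ is strictly more specific than $C$;
3. $\rho$ is *complete*: every strict specialization of $C$ is reached, up to equivalence, in finitely many steps.

An operator with all three properties is *ideal*. Van der Laag and Nienhuys-Cheng showed that none exists for unrestricted clauses under θ-subsumption [4]. Ideal operators do exist under Object Identity (OI), where distinct terms denote distinct objects [2]. They are also known for the tree-shaped concepts of $\mathcal{EL}$ [6] and for a subsumption order relative to a bottom clause [10].

The closest earlier work is that of Nijssen and Kok [9]. They impose OI on some arguments only, and require every other variable to be determined through a primary key. Their main theorem states that a particular operator is ideal for such languages. They also ask how foreign keys and more general constraints can be used.

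Their requirement is only a sufficient condition. It excludes, for instance, an existential variable on the "many" side of a one-to-many relation. We replace it by arbitrary mode declarations and prove a dichotomy: a schema has an ideal operator for all finite sets of constants if and only if its undetermined part consists of hierarchies and rings. The positive side includes languages with arbitrarily long paths of undetermined variables. We know of no earlier necessary and sufficient condition of this kind for languages with keys.

Several ideas in the proofs have precedents. Nonexistence is shown with long cycles and chains, as in [4]. Bounding the size of a refinement step is related to finite homomorphism duality [5]. Frontiers of conjunctive queries [1] are the corresponding notion for generalization. That bounded path length limits homomorphism problems is familiar from tree-depth [7].

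Section 2 defines the languages and describes the problem. Section 3 states and proves the dichotomy. Section 4 treats efficient refinement and further constraints. Section 5 concludes.

## 2 PREREQUISITES AND PROBLEM DESCRIPTION

We identify a clause with its body, a finite set of function-free atoms, and write $|C|$ for the number of atoms. Head variables that must stay fixed are treated as constants.

**Definition** A *schema* has finitely many types, each marked *OI* or *OI-free*, and finitely many predicates with typed argument positions. Each predicate $p$ has a set of *keys*, which are sets of positions, and a set of *modes* $(p,I)$. The positions in $I$ are the *inputs* of the mode and the others are its *outputs*. A *bias* $\mathcal B$ is a schema together with a finite set of typed constants.

**Definition** A set of atoms is *legal* if no two distinct atoms of one predicate agree on a key. It is *moded* if its atoms can be ordered, and each given a mode, so that every input holds a constant or a variable of an earlier atom. Such an arrangement is a *mode order*. The language $\mathcal L(\mathcal B)$ consists of the finite, legal, moded sets.

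An output may hold any term. We write $p(+,-)$ for the mode $(p,\{1\})$. Two conventions leave the language unchanged: the set of all positions is always a key, and modes are *minimal*, meaning that no input set of $p$ properly contains another.

Subsets of legal sets are legal. Unions and substitution instances of moded sets are moded. If $C\subseteq D$ are both moded, then $D$ has a mode order that begins with $C$.

**Definition** A *morphism* from $C$ to $D$ is a type-preserving substitution $\theta$ with $C\theta\subseteq D$ that is injective on the terms of OI type occurring in $C$. We write $C\preceq D$ if one exists, $C\sim D$ if also $D\preceq C$, and $C\prec D$ if $C\preceq D$ but $D\not\preceq C$.

This is the weak OI subsumption of [9], with $D$ the more specific clause. If all types are OI-free, it is θ-subsumption.

A clause is *reduced* if every morphism from it to itself permutes its variables. Every clause is equivalent to a reduced subset in the same language, namely a smallest image under such a morphism. If $C$ is reduced, $C\subseteq E$ and $E\preceq C$, then there is a *retraction*: a morphism from $E$ to $C$ that fixes the terms of $C$. To obtain it, compose any morphism with the inverse of the permutation it induces on $C$.

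The languages of [9] have one type of each kind and the modes $(p,K\setminus OI(p))$, where $K$ is a key and $OI(p)$ is the set of OI positions. Their constants are untyped. We model this by taking a copy of each constant in each type and keeping the clauses that do not use both copies. These clauses are closed under generalization, so an ideal operator restricts to an ideal operator on them.

Our running example is the graph language of [9]. The atom $e(G,V_1,V_2,L)$ describes a labeled edge. It has key $\{1,2,3\}$ and mode $e(-,-,-,-)$, and graphs and vertices are OI types. The atom $is(L,K)$ puts a label in a class. Labels and classes are OI-free, and $is$ has only the trivial key. The clause
$$e(G,V_1,V_2,L),\ is(L,K)$$
is excluded in [9], because no key determines $K$. May we allow it by declaring the mode $is(+,-)$? May we also declare $is(-,+)$?

A second problem concerns the operator of [9] itself. It adds one atom or substitutes one variable, and it discards illegal results. Let $f$ have key $\{1\}$ and no OI arguments, and consider
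$$C=\{f(a,Y),f(Y,Z),f(Z,a)\}\ \prec\ D=\{f(a,a)\}.$$
Identifying exactly two terms of the triangle violates the key. So every clause reached from $C$ contains a triangle through $a$ on three distinct terms. Being legal, it cannot contain $f(a,a)$, and is not equivalent to $D$. The operator as defined in [9] is therefore incomplete. Our proofs do not rely on it.

## 3 HIERARCHIES AND RINGS

### 3.1 The dichotomy

We first locate the part of a schema in which undetermined variables can arise.

**Definition** A *slot* is a pair $(p,i)$ of a predicate and a position. It is *unique* if $\{i\}$ is a key of $p$. Two slots *fit* if they have the same type and are not one and the same unique slot.

Modes are *activated* one at a time, starting with none. A slot is *productive* if it is an OI-free output of an active mode, and *supplied* if it fits a productive slot. A mode is activated when every key of its predicate contains an OI-free output or a supplied input. We continue until nothing changes; by monotonicity the result does not depend on the order.

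A predicate is *active* if it has an active mode. A type is *loose* if it has a productive slot. Thus every key of an active predicate contains a position of loose type. In particular, no such key is empty.

**Definition** The bipartite multigraph $H$ has the active predicates and the loose types as vertices. Every slot of an active predicate that has a loose type is an edge between the predicate and that type.

A walk is *non-backtracking* if it never uses an edge twice in succession. An *open walk* is a nonempty non-backtracking walk in $H$ from a type to a type whose first and last edges are not unique. It describes a many-to-many connection. Two parallel edges count as a cycle.

**Definition** A component of $H$ is a *hierarchy* if it is a tree without open walks. It is a *ring* if the following hold.

- (R1) It has exactly one cycle, this cycle passes through all its predicates, and all arguments of these predicates have loose types.
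- (R2) The cycle can be oriented so that all slots of the component are unique, except possibly the *parent slots*, through which the cycle enters the predicates.
- (R3) The modes of each of its predicates $p$ are exactly the $(p,\{i\})$, for all positions $i$. No predicate outside the component, active or not, has a mode with an input whose type lies in the component.

A schema is *admissible* if every component of $H$ is a hierarchy or a ring.

In the languages of [9], every mode has a key whose OI-free positions are all inputs. No mode can be the first to be activated, so $H$ is empty.

In the running example, $e$ is never active. With the mode $is(+,-)$, the graph $H$ is a single edge and the schema is admissible. Adding $is(-,+)$ makes labels loose as well and creates an open walk.

Table 1 considers a binary predicate $f$ on one OI-free type.

| Key of $f$ | Modes | $H$ | Admissible |
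|---|---|---|---|
| $\{1\}$ | $f(+,-)$ | empty | yes |
| $\{1\}$ | $f(-,+)$ | a cycle violating (R3) | no |
| $\{1\}$ | $f(+,-)$, $f(-,+)$ | a ring | yes |
| $\{1\}$ | $f(+,-)$, $f(-,+)$, unary $u(+)$ | a cycle with a pendant predicate | no |
| $\{1,2\}$ | $f(+,-)$, $f(-,+)$ | a cycle violating (R2) | no |

**Table 1.** Admissibility can be gained as well as lost by adding modes.

**Definition** Let $k$ be the maximum arity, let $d$ be twice the number of active predicates, and put
$$\beta(m)=m+\big((m+1)(k+1)\big)^{d}.$$
The operator $\rho$ is given, up to renaming of variables, by
$$\rho(C)=\{F\in\mathcal L(\mathcal B): C\prec F,\ |F|\le\beta(|C|)\}.$$

**Theorem 1** *For every schema the following hold.*

*(a) If the schema is admissible, then $\rho$ is ideal for every bias over it.*

*(b) If it is not, there is a number $N$ such that no bias over it with at least $N$ constants of each type has a finite, complete and proper operator, computable or not.*

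*(c) Admissibility is decidable in polynomial time.*

Some assumption on constants is needed in (b). Take a single predicate $r$ on two different OI-free types, with the trivial key and mode $r(-,-)$. This schema is not admissible, but without constants its language has only two equivalence classes.

Part (c) is direct. Activation takes at most one round per mode. The existence of an open walk is a reachability question on directed edges. The remaining conditions are checked by inspection. We prove (a) and (b) in turn.

### 3.2 Proof of part (a)

**Lemma 1** *Let $C\subseteq E$ be in $\mathcal L(\mathcal B)$, with $C$ reduced and $E\preceq C$. Fix any mode order of $E$ that begins with $C$, and call a term* new *if it does not occur in $C$. Then:*

*(i) all new terms are OI-free variables, and every key of every atom of $E\setminus C$ contains one;*

*(ii) every atom of $E\setminus C$ is used with an active mode.*

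**Proof** Let $r$ be a retraction. It fixes constants, so these occur in $C$. An OI term $t$ has the same image as $tr$, so $t=tr$ occurs in $C$. If a key of $a\in E\setminus C$ contained no new term, the distinct atoms $a$ and $ar$ of $E$ would agree on it. This proves (i).

For (ii), use induction along the order. Suppose a new variable stands at an input of $a$. Its first occurrence is at an output of an earlier atom, whose mode is active. That slot is productive, and it fits the input because $E$ is legal. By (i), every key of $a$ therefore contains an OI-free output or a supplied input. ∎

In particular, new variables have loose types. Atoms whose predicates lie in different components of $H$ share no new variable.

For a set $Y$ of atoms and a set $V$ of terms, let $G(Y,V)$ be the bipartite multigraph with one edge for each occurrence of a member of $V$ in an atom of $Y$.

**Lemma 2** *Let $Y$ be a finite legal set of atoms whose predicates lie in hierarchies, and let $V$ be a set of variables of loose types.*

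*(i) A non-backtracking walk in $G(Y,V)$ makes at most $d$ visits to atoms. In particular, $G(Y,V)$ is a forest.*

*(ii) Let $\alpha$ assign terms to the variables of $Y$ outside $V$, and let $|C|=m$. If no extension of $\alpha$ maps $Y$ into $C$, the same is true of a subset of $Y$ with at most $(m+1)^d$ atoms.*

**Proof** (i) Replace each edge by its slot to obtain a walk in a hierarchy. This walk cannot reverse at a predicate. By legality, it can reverse at a type only along a non-unique slot. Two successive reversals would enclose an open walk. So the walk consists of at most two paths in a tree, and each path visits a predicate at most once.

(ii) Some tree of the forest already admits no extension. Root it at an atom $b$, and let $j\le d$ be the largest number of atoms on a path from $b$. We show by induction that $(m+1)^{j-1}$ atoms suffice. This is clear for $j=1$.

Otherwise, at most $m$ extensions of $\alpha$ to the variables of $b$ map $b$ into $C$. Deleting $b$ and its variables leaves trees of smaller height with disjoint sets of unassigned variables. Each of these extensions fails on one of the trees, and hence on a subset of at most $(m+1)^{j-2}$ atoms. Take $b$ together with one such subset for each extension. ∎

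**Lemma 3** *Let the schema be admissible, and let $C\prec D$ in $\mathcal L(\mathcal B)$. There is $F\in\mathcal L(\mathcal B)$ with $C\prec F\preceq D$ and $|F|\le\beta(|C|)$.*

**Proof** Since $\beta$ is monotone, we may assume that $C$ is reduced. Put $m=|C|$ and let $\theta$ be a morphism from $C$ to $D$. If $C\theta\not\preceq C$, take $F=C\theta$. Otherwise $\theta$ followed by a morphism back to $C$ permutes the variables of $C$. Then $\theta$ is a renaming, and we may assume $C\subseteq D$.

Fix a mode order of $D$ that begins with $C$. Let $E$ be its longest initial part with $E\preceq C$, and let $a$ be the next atom. Lemma 1 applies to $E$, and $E\cup\{a\}$ has no retraction to $C$. It suffices to find a small moded set between $C$ and $E\cup\{a\}$ that has no retraction either.

*Case 1: the predicate of $a$ is not in a ring.* Let $Y$ be the set of atoms of $E\setminus C$ whose predicates lie in hierarchies. The *support* of an atom of $Y\cup\{a\}$ consists of the atom itself and, for each new variable at one of its inputs, the support of the first atom containing that variable.

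By (R3), no input of $a$ has a type in a ring, so all supports lie in $Y\cup\{a\}$. Below its first atom, each branch of a support is a non-backtracking walk through atoms of $Y$ and new variables. By Lemma 2(i), a support has at most $1+k+\dots+k^d\le(k+1)^d$ atoms. The union of $C$ with any supports is moded.

Suppose the mode of $a$ is inactive, or $a$ contains a new constant or a new OI term. By Lemma 1, the union of $C$ and the support of $a$ has no retraction, and we are done.

Otherwise the predicate of $a$ lies in a hierarchy, and all new terms of $a$ are variables of loose types. The ring atoms of $E\setminus C$ share no new variable with $Y\cup\{a\}$, and the retraction of $E$ maps them into $C$. Hence no assignment of the new variables maps $Y\cup\{a\}$ into $C$. By Lemma 2(ii), this already fails for at most $(m+1)^d$ atoms. Their supports, together with $C$, form $F$.

*Case 2: the predicate of $a$ is in a ring.* By (R1), each type of the ring belongs to exactly one non-parent slot. By (R2) and Lemma 1(i), the non-parent slots of the ring's atoms in $E\setminus C$ hold new variables.

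We claim that each such atom has its parent slot as its input. If not, take the first exception. Its input holds a new variable, which first occurred at an output of an earlier atom of the ring. That output is a non-parent slot of the same type, and so it is the same unique slot. This contradicts legality. Consequently every new variable of $E$ whose type lies in the ring occupies the non-parent slot of its type.

Suppose $a$ contains a new constant, or has a term of $C$ in a non-parent slot. Then $C\cup\{a\}$ is moded by (R3) and has no retraction by Lemma 1(i), so we are done.

Otherwise the non-parent slots of $a$ hold new variables, which by legality do not occur in $E$. So the input of $a$ is its parent slot too. The ring's atoms in $(E\setminus C)\cup\{a\}$ therefore form trees that hang from terms of $C$. The children of an atom are all attached at its non-parent slot on the cycle, and all have the next predicate on the cycle. Each tree shares no new variable with the rest. Hence the tree containing $a$ cannot be mapped into $C$ while fixing the term from which it hangs.

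This tree maps, level by level, onto a longest branch. So that branch cannot be mapped into $C$ either. If its first $m+1$ atoms could be mapped, two of them would have the same image, and the map could be continued periodically along the whole branch. Hence an initial part with at most $m+1$ atoms cannot be mapped. Adding it to $C$ gives $F$, and $2m+1\le\beta(m)$ because $d\ge2$. ∎

We can now verify the three properties.

*Finiteness* Up to renaming there are finitely many clauses of each size, and $\preceq$ is decidable.

*Properness* This holds by the definition of $\rho$.

*Completeness* Let $C\prec D$ and put $C_0=C$. As long as $C_i\prec D$, choose $C_{i+1}\in\rho(C_i)$ as follows. If $|C_i|\ge|D|$, take $D$ itself. Otherwise take the clause given by Lemma 3 for $C_i$ and $D$. The $C_i$ are pairwise inequivalent, and only finitely many equivalence classes contain a clause with fewer than $|D|$ atoms. So the process ends in a clause equivalent to $D$. This proves (a). ∎

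### 3.3 Proof of part (b)

Call $M\in\mathcal L(\mathcal B)$ a *limit* if for every $n$ there is $D\in\mathcal L(\mathcal B)$ such that $M\prec D$, while every moded subset $S\subseteq D$ with at most $n$ atoms satisfies $S\preceq M$.

**Lemma 4** *A language with a limit has no finite, complete and proper operator.*

**Proof** Let $n$ bound the sizes of the refinements of the limit $M$, and choose $D$ for this $n$. The first step $F$ on a chain from $M$ to $D$ satisfies $F\preceq D$. Its image in $D$ is moded and has at most $n$ atoms. So $F\preceq M$, contradicting properness. ∎

A limit remains a limit when constants are added or renamed. It therefore suffices to prove that *if no bias over a schema has a limit, then the schema is admissible*. We assume the hypothesis for the rest of this section. We may use fresh constants freely, provided that their number does not depend on $n$.

*Segments.* Call a set of atoms *sparse* if:

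- no variable occurs twice in one atom or twice in one unique slot;
- every key of every atom contains a variable;
- two atoms that share a variable share no other term.

A sparse set is legal. Indeed, two atoms that agree on a key share a variable in some position of it. That slot is not unique, so the key has a second position, where they share another term. The union of a sparse set with a legal set on other variables is also legal.

A *segment* $P(y,x)$ is a finite sparse set of atoms of active predicates, subject to the following conditions. Its variables have loose types. Its graph of atoms and terms is a tree, and each constant occurs once. The terms $y$ and $x$ are distinct variables of $P$ of one type, and no unique slot holds both. The path from $y$ to $x$ is the *spine*.

Let $Q(y,x)$ consist of three copies of $P$ in a row, with three disjoint sets of constants. Here the $x$ of each copy is the $y$ of the next, and the other variables are renamed apart. Let $W_n$ consist of $n$ copies of $Q$, all with the same constants, joined cyclically in the same way. Each $W_n$ is sparse, since adjacent copies of $P$ share one variable and no constant. The spines of the copies form a cycle, the spine of $W_n$.

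**Lemma 5** *Suppose that every $W_n$ is moded. Suppose also that $P$ contains a constant, or that consecutive edges on the spine of $W_n$ always have different slots. Then $W_2$ is a limit.*

**Proof** For odd $n\ge3$, let $D=W_2\cup W_n$ on disjoint variables. This clause is legal and moded. A subset with fewer than $n$ atoms misses one of the copies of $Q$ in $W_n$. It maps to $W_2$ by sending the remaining copies alternately to the two copies in $W_2$. It remains to show that there is no morphism $\varphi$ from $W_n$ to $W_2$.

If $P$ has no constant, the graph of $W_2$ has a single cycle. Morphisms preserve slots, so $\varphi$ maps the spine of $W_n$ to a closed walk that never backtracks. This walk runs round the cycle of $W_2$ a whole number of times. Comparing lengths shows that $n$ is even, a contradiction.

Otherwise, let $c_1,c_2,c_3$ be the three copies in $Q$ of a constant of $P$, and let $\psi:W_2\to W_1$ be the projection. The graph of $W_1$ has a single cycle, and the $c_j$ are attached to it at three equally spaced points. The path from $c_j$ to $c_{j+1}$ (indices modulo 3) that uses one third of the cycle is therefore the only shortest walk between them.

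Any two consecutive copies of $P$ in $W_n$ contain a copy of one of these three paths, and these copies cover the spine. The map $\psi\circ\varphi$ fixes constants, so it sends each of them onto the corresponding shortest path. Thus the image of the spine under $\varphi$ is a closed walk in $W_2$ that lies over $n$ turns of the cycle of $W_1$. The spine of $W_2$ is a connected double cover of that cycle. Again $n$ must be even. ∎

We obtain segments from walks in $H$. Place one atom at each visit to a predicate, and let consecutive atoms share a variable in the slots named by the walk. Fill the other positions with fresh variables if their type is loose, and with fresh constants otherwise. Every key then contains a variable.

- For a cycle of $H$, go round it once, starting at a type. This gives a segment for which consecutive spine edges of $W_n$ have different slots.
- For an open walk $\omega$, follow $\omega$ and then its reverse. This gives a segment because the end slots of $\omega$ are not unique. If it contains no constant, attach a further copy of the reverse of $\omega$ at the middle variable, and replace the far end of that copy by a constant. The affected slot is not unique, so every key still contains a variable.

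In both cases Lemma 5 applies as soon as all $W_n$ are moded.

*Grounded types.* We build a list of active predicates. Append a predicate $p$, with a chosen mode $m_p$, whenever each loose type among the inputs of $m_p$ is an argument type of a predicate already listed. Continue as long as possible. A loose type is *grounded* if it is an argument type of a listed predicate, and *ungrounded* otherwise. By construction:

(∗) If an active predicate has an argument of ungrounded type, each of its modes has an input of ungrounded type.

For a grounded type $t$, let $g(t)$ be a slot of type $t$ in the first listed predicate that has one. It is an output of that predicate's chosen mode.

**Lemma 6** *A component whose types are all grounded is a hierarchy.*

**Proof** All predicates of the component are listed. If it is not a hierarchy, it has a cycle or an open walk. Take the corresponding segment and enlarge it as follows, regarding $x$ and $y$ as one variable.

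For each variable $v$, of type $t$ say, that does not occur in slot $g(t)$, add an atom with $v$ in that slot. (For the pair $x,y$, attach the atom to $x$.) Fill its other positions as above, and repeat the procedure for the fresh variables at the inputs of its chosen mode. This terminates, since it moves backwards in the list. The result is a segment with the same spine.

In $W_n$, every variable at an input of a chosen mode now occurs in slot $g(t)$ for its type $t$, and hence in an atom whose predicate was listed earlier. Ordering the atoms by the list shows that $W_n$ is moded. Lemma 5 gives a limit, a contradiction. ∎

**Lemma 7** *A component containing an ungrounded type is a ring.*

**Proof** *Step 1: a periodic chain.* Fix an order of activation. For a productive slot $s$, let $\mu(s)$ be the first activated mode with $s$ as an output, and call its activation time the *rank* of $s$. An input of an active mode is *early* if it was supplied when the mode was activated. Any other input of loose type is *late*. A late input is not unique, by the activation rule, so it fits every slot of its type.

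We define a *generating tree* for $s$ by induction on rank. Its root is an atom with mode $\mu(s)$. It has fresh variables at the OI-free outputs and the early inputs, and fresh constants elsewhere. To each early input we attach a generating tree for a fitting slot of smaller rank, identifying the input variable with the variable in that slot. A generating tree is sparse and moded.

For each productive slot $s$ of ungrounded type, use (∗) to choose an input of $\mu(s)$ of ungrounded type. Choose also a productive slot $s^-$ that fits this input, of smaller rank if the input is early. Iterating $s\mapsto s^-$ always leads to a cycle.

Consider any such cycle $s_1,\dots,s_r$, with $s_l^-=s_{l-1}$ cyclically. Ranks cannot decrease all the way round, so we may assume that the chosen input of $\mu(s_1)$ is late. Take generating trees for $s_1,\dots,s_r$, with roots $b_1,\dots,b_r$, and change their chosen inputs:

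- in $b_1$, put a fresh variable $y$;
- in $b_l$ for $l>1$, put the variable in slot $s_{l-1}$ of $b_{l-1}$, discarding any tree attached to that input.

Let $x$ be the variable in slot $s_r$ of $b_r$. The result is a segment $P(y,x)$ in which every key contains a variable other than $y$. Its spine atoms are $b_1,\dots,b_r$.

Let $c$ be a fresh constant and put $M=Q(c,c)$. It is moded. It is also legal, as it arises from $W_1$ by replacing a variable by a fresh constant. Let $R_j$ consist of the first $j$ spine atoms, with their attached trees, of the infinite chain
$$Q(c,x_1)\cup Q(x_1,x_2)\cup\cdots.$$
We take its variables disjoint from those of $M$. Each $R_j$ is sparse and moded, and $R_j\preceq M$.

*Step 2: the chain has no shortcuts.* Let $W_{\mathbb Z}$ be the two-way infinite row of copies of $Q$. We claim that no finite moded subset of $W_{\mathbb Z}$ contains a spine atom.

Suppose one does. Its projection to $W_n$ is moded and contains a spine atom. We can add all attached trees and then go round the spine using the modes $\mu(s_l)$. So every $W_n$ is moded. Moreover, $P$ contains a constant: otherwise the first atom of the subset with an argument of ungrounded type would contradict (∗). Lemma 5 now gives a limit, which proves the claim.

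It follows that a moded subset of $R_j$ containing the $j$-th spine atom contains all $j$ spine atoms. If it missed one, its part beyond the gap would be a moded subset of $W_{\mathbb Z}$ containing a spine atom.

*Step 3: marking the end of the chain.* Let $\sigma$ be an OI-free output slot of some $\mu(s_l)$. Let $(q,I)$ be any mode with an input $i$ such that $(q,i)$ fits $\sigma$. Let $J$ be a set of positions of $q$ such that $I\setminus\{i\}\subseteq J$, $i\notin J$, and $J$ includes the input set of no mode of $q$. We claim:

(†) $J=\emptyset$, and $q$ occurs in $M$.

Suppose not. Choose $j$ such that the $j$-th spine atom is a copy of $b_l$, and let $v$ be its variable in slot $\sigma$. This variable occurs only once in $R_j$. Let $a$ be a $q$-atom with $v$ in position $i$, fresh constants in $J$, and fresh variables elsewhere. We use the same fresh constants for all $j$. Put $D=M\cup R_j\cup\{a\}$.

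The set $D$ is moded, and $M\cup R_j$ is legal. The atom $a$ could agree with another atom only on the key $\emptyset$ or $\{i\}$. The first is impossible because all other atoms have active predicates. The second is impossible because $(q,i)$ fits $\sigma$. So $D$ is legal. Since $a$ has a constant or a predicate that does not occur in $M$, we have $M\prec D$.

In a moded subset containing $a$, the mode of $a$ has an input outside $J$. This can only be $i$. So the $j$-th spine atom precedes $a$, and by Step 2 the subset has more than $j$ atoms. Every subset without $a$ maps to $M$. As $j$ can be arbitrarily large, $M$ is a limit. This contradiction proves (†).

By minimality of modes, we may take $J=I\setminus\{i\}$. Hence $I=\{i\}$ and $q$ occurs in $M$. Next take $J=\{i'\}$ for any position $i'\ne i$. Then (†) forces $J$ to include an input set, which by minimality is $\{i'\}$. So the modes of $q$ are exactly its single-input modes.

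Apply this to the chosen inputs along the spine. Each $\mu(s_l)$ has only one input, so $P$ consists of spine atoms alone. Let $\Pi$ be the set of their predicates. Every position of these predicates is the sole input of a mode. A spine atom containing a constant would therefore be moded by itself, contrary to Step 2. So all their argument types are loose.

Let $T$ be the set of these types. Each is the type of an output of some $\mu(s_l)$. Applying (†) once more, no predicate outside $\Pi$ has a mode with an input of type in $T$.

*Step 4: $\Pi\cup T$ is a component.* It is connected. If one type of $T$ were grounded, the single-input modes would ground them all, so all are ungrounded.

If $s^-$ has its type in $T$, then $\mu(s)$ has an input of that type. So the predicate of $s$ is in $\Pi$, and $s$ has its type in $T$ too. Hence every ungrounded type belongs to the set $T$ of some cycle of $s\mapsto s^-$.

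Now let $q$ be an active predicate with an argument of type in $T$. By (∗), it has a mode with an input of ungrounded type. By Step 3, it then belongs to the predicate set of some cycle, and so it has all single-input modes. One of these has an input of type in $T$, which gives $q\in\Pi$.

Thus $\Lambda=\Pi\cup T$ is a component of $H$, and every component with an ungrounded type arises in this way. It satisfies (R3).

*Step 5: the shape of $\Lambda$.* There is no open walk in $\Lambda$. Otherwise, the segment built from that walk would contain a constant. The atoms of its $W_n$ are connected through variables, so they are moded by the single-input modes. Lemma 5 would give a limit.

The spine of $W_{\mathbb Z}$ traces a periodic walk in $\Lambda$. This walk never reverses, since two successive reversals would enclose an open walk. It therefore lies in the graph $\Lambda'$ obtained from $\Lambda$ by repeatedly deleting leaves. It crosses the late input $e$ of $\mu(s_1)$, which is not unique, from its type $t$ to its predicate.

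Suppose that $\Lambda'$ is not a cycle. We construct a non-backtracking walk that starts with $e$ and ends with $e$ reversed, which is an open walk. Start at $t$ along $e$, and continue in $\Lambda'$ without backtracking until a vertex repeats.

- If that vertex is not $t$, we have closed a loop and can return along the initial path.
- If it is $t$, we have found a cycle $Z$ through $e$. Some edge of $\Lambda'$ outside $Z$ meets $Z$. Follow $Z$ from $t$ along $e$ to that edge and take it. Continue until we meet $Z$ or close a loop, and in the latter case return to $Z$ the way we came. We arrive on $Z$ by an edge outside $Z$, and can follow $Z$ backwards through $e$.

So $\Lambda'$ is a cycle. The periodic walk runs round it and visits every predicate of $\Pi$, which gives (R1). Orient the cycle as this walk does. Every non-parent slot is the last edge of a non-backtracking walk that starts at $t$ with $e$ and ends at a type. Since there is no open walk, every such slot is unique. This is (R2). ∎

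Lemmas 6 and 7 cover all components. This proves (b), and with it Theorem 1. ∎

## 4 APPLICATIONS IN ILP ALGORITHMS

For a fixed admissible schema, $\rho$ increases the size of a clause only polynomially, but $\rho(C)$ may have exponentially many members. When $H$ is empty, as for all languages of [9], a much smaller operator suffices. It differs from that of [9] in repairing key violations after a substitution.

**Definition** The set $\rho_0(C)$ contains, up to renaming:

- every $C\cup\{a\}\in\mathcal L(\mathcal B)$ with $a\notin C$;
- every $C\eta$ obtained as follows. Identify a variable of $C$ with another variable of $C$, or with a constant, of the same type. While two atoms violate a key, apply their most general unifier. Let $\eta$ be the combined substitution. Discard the result if a unification fails or $\eta$ identifies two OI terms of $C$.

**Theorem 2** *If $H$ is empty, then $\rho_0$ is ideal. For a fixed schema it is computable in time polynomial in $|C|$ and the number of constants.*

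**Proof** *Finiteness* There are polynomially many candidate atoms and pairs, and each unification removes a variable. Every retained $C\eta$ is legal and moded.

*Properness* No mode is active. By Lemma 1(ii), every clause equals its reduced subset, and $C\cup\{a\}\not\preceq C$. A morphism from $C\eta$ to $C$, applied after $\eta$, would map $C$ to itself without permuting its variables. So $C\prec C\eta$.

*Completeness* Let $\theta$ be a morphism from $C$ to $D$. If $\theta$ is not a renaming, it identifies a pair of the kind above. Since $D$ is legal, $\theta$ also satisfies every subsequent unification. So $\theta$ factors through $\eta$, and both factors are injective on OI terms. Hence $C\eta\in\rho_0(C)$, $C\eta\preceq D$, and $C\eta$ has fewer variables than $C$. Repeating this, we reach a subset of $D$ up to renaming. We then add the remaining atoms in a mode order. ∎

We turn to the question in [9] about foreign keys and more general constraints. Let $\Sigma$ be a finite set of typed, constant-free tuple-generating and equality-generating dependencies that includes the keys. A clause *holds* in a model of $\Sigma$ if it has a morphism into that model, and is *consistent* if it holds in some model. Write $C\preceq_\Sigma D$ if $C$ holds in every model in which $D$ holds.

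We use the following result of Fagin et al. [3]. If the tuple-generating dependencies are weakly acyclic, the chase of a finite set of atoms terminates. It either fails, in which case the set has no homomorphism into a model, or it yields a finite model through which every such homomorphism factors. Weak acyclicity covers functional dependencies, Datalog rules, and acyclic sets of foreign keys and participation constraints.

**Theorem 3** *Let the schema be admissible and let $\Sigma$ be as above. Suppose that $\Sigma$ is weakly acyclic and that all its existential variables have OI-free types. Then, for every bias over the schema, the consistent clauses ordered by $\preceq_\Sigma$ have an ideal operator.*

**Proof** A clause $D$ is consistent exactly when its chase succeeds without identifying two OI terms of $D$. The resulting model has no OI terms besides the images of those of $D$. So every morphism from $D$ into a model factors through it by a morphism.

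Let $D^*$ be the union of the moded subsets of this model. Then $D^*\in\mathcal L(\mathcal B)$ is computable. Since images of moded sets are moded,
$$C\preceq_\Sigma D\iff C\preceq D^*.$$
In particular $D\preceq D^*$, and $D$ and $D^*$ are equivalent under $\Sigma$.

If $C\prec_\Sigma D$, it follows that $C^*\prec D^*$. Lemma 3 gives $F$ with $C^*\prec F\preceq D^*$ and $|F|\le\beta(|C^*|)$. This $F$ is consistent, and $C\prec_\Sigma F\preceq_\Sigma D$.

Now refine $C$ to all consistent $F$ with $C\prec_\Sigma F$ and $|F|\le|C|+\beta(|C^*|)$. This operator is locally finite and proper. It is complete by the argument at the end of Section 3.2. ∎

Weak acyclicity cannot simply be omitted, even when $H$ is empty. Take one OI-free type with a constant $c$, a predicate $f$ with key $\{1\}$, the modes $f(+,-)$ and $u(+)$, and the foreign key $f(X,Y)\to\exists Z\,f(Y,Z)$. Put
$$M=\{f(c,X_1)\},\qquad D_n=\{f(c,X_1),\dots,f(X_{n-1},X_n),u(X_n)\}.$$
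Then $M\prec_\Sigma D_n$. Any $F\preceq_\Sigma D_n$ maps into the model $D_n\cup\{f(X_n,X_n)\}$. If $|F|\le n$, its moded image lies among the first $n$ atoms of the chain, which follow from $M$. So $F\preceq_\Sigma M$, and as in Lemma 4 no ideal operator exists.

## 5 CONCLUSIONS

Keys need not determine all OI-free variables for ideal refinement to be possible. A schema has an ideal downward operator for every finite set of constants exactly when its graph consists of hierarchies and rings, and this can be checked in polynomial time before a search begins. The languages of Nijssen and Kok fall under the case of the empty graph, where a polynomial-time operator is available for each fixed schema. The positive result also accommodates weakly acyclic, constant-free dependencies that create no OI values.

Three questions remain. We have not classified non-admissible schemas when some type has only a few constants. We have not determined which cyclic foreign keys preserve ideal refinement. Finally, our general operator is defined by a size bound, and it would be useful to know which hierarchies allow one with polynomially many refinements.
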